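\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\kcp}{\kappa_{\mathrm{CP}}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Wedge Sampling via One Contraction Lemma:\\ Tensor Completion from $O(n\log n)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Ma, Stephan and Zhu proved that wedge sampling recovers a low-rank tensor of side length $n$ from $\tilde O(n)$ observations, approximately by a spectral method and exactly by gradient descent. We give a short proof of both guarantees for the same algorithms. The original argument uses three separate leave-one-out analyses and a concentration theorem for sparse random tensors. We replace the three analyses by one short contraction lemma, and the tensor theorem by a degree bound of Gershgorin type together with the matrix Bernstein inequality. Nothing is lost in the dependence on rank, incoherence or condition number. For fixed values of these parameters and of the failure probability, the sample size for exact recovery improves from $O(n\log^5n)$ to $O(n\log n)$.
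\end{abstract}

\section{Introduction}

A well-conditioned incoherent $n\times n$ matrix of bounded rank can be completed efficiently from about $n\log n$ random entries \cite{KMO}. For low-rank tensors of order $k\ge3$, the known efficient methods need about $n^{k/2}$ uniformly sampled entries \cite{MS,CLPC}, and in the noisy setting this is conjectured to be necessary \cite{BM}. Luo, Ma, Stephan and Zhu \cite{LMSZ} removed this barrier by changing the design. They observe \emph{wedges}, that is, pairs of entries from one column of an unfolding. Their main theorem, stated informally as \cite[Theorem 1]{LMSZ} and precisely as \cite[Theorems 8 and 9]{LMSZ}, gives weak and exact recovery from $\tilde O(n)$ observations. This paper simplifies its proof.

\paragraph{The existing proof}
To our knowledge, the only earlier proof is the one in \cite{LMSZ}, which builds on Cai, Li, Poor and Chen \cite{CLPC}. It has three stages: subspace estimation, factor extraction and gradient descent. Each stage needs a row-wise error bound and has its own leave-one-out construction. The last two stages also rely on a concentration theorem in an incoherent tensor norm \cite[Theorem 10]{LMSZ}, proved by symmetrization and a union bound over signed supports. Further norm bounds for sparse tensors have since appeared \cite{LP,ZZ}. We need no result of this kind.

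\paragraph{Leave-one-out analysis}
Comparing an estimate with a copy computed without one row of the data is a standard device, both for eigenvectors \cite{AFWZ} and for iterative algorithms \cite{ZB,MWCC}. Ding and Chen \cite[Section 4]{DC} describe it for an abstract random iteration and apply it to linear and nonlinear maps; see also \cite[Section 5.4]{Wal}. Our contraction lemma is a quantitative form of this idea, with hypotheses chosen so that it applies unchanged in all three stages.

\paragraph{Neumann series}
Expanding a perturbed eigenvector in powers of the noise matrix is also well known \cite{EKYY,EBW,CTP,CCF}. The powers are usually bounded by combinatorial moment calculations. Here that bound is the linear case of the contraction lemma.

\subsection{Our approach}

Every observation affects at most three rows of the matrix being estimated. We use this fact twice.

First, a sum of operators that each act on a few rows has norm at most its largest weighted degree. This bound ignores cancellation, but it suffices for the variation of the Hessian near the true factors, which is already proportional to the distance from them. Cancellation is then needed only at the true factors, where the Hessian is a sum of independent matrices.

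Second, the observations that affect a given row are independent of all the others. A contraction in Frobenius norm can therefore be upgraded to a row-wise bound along the trajectory. We prove this once. We apply it to multiplication by a noise matrix in the two spectral stages, and to the gradient step in the last stage.

\begin{theorem}[Informal]
Fix the rank, order, incoherence, condition number and failure probability.
\begin{enumerate}
\item The spectral method of \cite{LMSZ} reaches any fixed relative error from $O(n\log n)$ wedges and $O(\log n)$ uniform entries.
\item For order three, the gradient method of \cite{LMSZ} converges geometrically to the tensor from $O(n\log n)$ wedges and $O(n\log n)$ uniform entries.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:spectral} and~\ref{thm:gd}. They imply \cite[Theorems 8 and 9]{LMSZ} in full. We do not treat the extensions in \cite{LMSZ} to noisy or asymmetric tensors.

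\subsection{Technical overview}

Three choices keep these simple tools from losing powers of the parameters.
\begin{itemize}
\item \textbf{Weighted degrees.} Each entry is weighted by the size of its gradient at the true factors. A single estimate then controls the whole nonlinear remainder. In \cite{LMSZ}, unweighted slice counts handle one of four Hessian terms.
\item \textbf{An adapted norm.} We measure the error in a norm for which the main linear part of the gradient step is a contraction. No separate recursion for an individual row is needed.
\item \textbf{An $\ell_1$ bound in factor extraction.} The eigenvector equation bounds the coefficients of the competing factors in $\ell_1$. One Neumann series then gives both the Euclidean and the entrywise error.
\end{itemize}

Several short steps follow \cite{LMSZ} and are reproved here: the variance of the wedge matrix, the deduction of Theorem~\ref{thm:spectral} from Theorem~\ref{thm:subspace}, the incoherence of the unfolding, the gap threshold and selection argument in factor extraction, and the passage to the Frobenius norm after logarithmic time.

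\paragraph{Organization of the paper}
Section~\ref{sec:prelim} states the two lemmas. Sections~\ref{sec:wedge}--\ref{sec:gd} describe the algorithms and their guarantees. The appendices contain the proofs in the same order.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $Y_s$ for row $s$ of $Y$, and $\|Y\|_{2,\infty}=\max_s\|Y_s\|_2$. The space $\R^{n\times r}$ carries the Frobenius inner product. Throughout, $n\ge2$, $r\le n$, sampling rates lie in $(0,1]$, and $\lesssim$ hides a universal constant. The \emph{unfolding} of a symmetric order-$k$ tensor is the $n\times n^{k-1}$ matrix whose rows are its slices. A \emph{uniform sample} $\Omega$ at rate $q$ contains each element of $[n]^k$ independently with probability $q$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

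\begin{definition}[Incoherence, as in \cite{LMSZ}]
A rank-$r$ matrix $A\in\R^{n\times m}$ with compact SVD $A=U\Sigma U'^\top$ is \emph{$(\mu_1,\mu_2)$-incoherent} if $\|U\|_{2,\infty}^2\le\mu_1r/n$ and $\|U'\|_{2,\infty}^2\le\mu_2r/m$. A tensor $T=\sum_{i=1}^r\lambda_iu_i^{\otimes3}$, with $\lambda_i>0$ and unit vectors $u_i\in\R^n$, is \emph{$\mu$-CP incoherent} if $\|u_i\|_\infty^2\le\mu/n$ for all $i$ and $|\langle u_i,u_j\rangle|\le\mu/n$ for all $i\ne j$.
\end{definition}

\paragraph{Classical inequalities}
Besides basic linear algebra and Gaussian tail bounds, we use three results. In the first two, $S=\sum_eS_e$ is a finite sum of independent centered terms of norm at most $B$, and $\zeta>0$.
\begin{itemize}
\item \emph{Matrix Bernstein} \cite[Theorem 1.6]{Tropp}. If the $S_e$ are $d_1\times d_2$ matrices and $\|\E SS^\top\|,\|\E S^\top S\|\le\sigma^2$, then $\|S\|\lesssim\sigma\sqrt\zeta+B\zeta$ except with probability $(d_1+d_2)\exp(-\zeta)$.
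\item \emph{Talagrand} \cite[Theorem 1.1]{KR}. If the $S_e$ are Euclidean vectors and $\E\langle x,S\rangle^2\le\sigma^2$ for all unit $x$, then $\|S\|_2\lesssim\E\|S\|_2+\sigma\sqrt\zeta+B\zeta$ except with probability $\exp(-\zeta)$.
\item \emph{\v Sid\'ak} \cite{Sidak}. A centered Gaussian vector $y$ satisfies $\Prob\{\max_j|y_j|\le\tau\}\ge\prod_j\Prob\{|y_j|\le\tau\}$.
\end{itemize}

\paragraph{Local operators}
Let $e$ range over a finite set of possible observations. Assign to each $e$ one, two or three rows, and write $e\ni s$ if $s$ is among them. Let $P_e$ be the projection of $\R^{n\times r}$ onto these rows. A self-adjoint operator $M_e$ on $\R^{n\times r}$ is \emph{local} if $M_e=P_eM_eP_e$. In that case $\pm M_e\preceq\|M_e\|P_e$. Since $\sum_e\|M_e\|P_e$ is diagonal, we obtain the \emph{degree bound}
\begin{equation}\label{eq:degree}
 \Big\|\sum_eM_e\Big\|\le\max_s\sum_{e\ni s}\|M_e\|.
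\end{equation}
When the observations are sampled independently at rate $q$, set $\omega_e=1/q$ if $e$ is sampled and $\omega_e=0$ otherwise, and let $\xi_e=\omega_e-1$.

\begin{lemma}[Local sums]\label{lem:local}
Let $M_e$ be deterministic local operators with $\|M_e\|\le B$ and $\max_s\sum_{e\ni s}\|M_e\|^2\le v$. Put $E=\sum_e\xi_eM_e$ and $E_{[s]}=\sum_{e\ni s}\xi_eM_e$, and let
\[
 \gamma\ge C\big(\sqrt{v\zeta/q}+B\zeta/q\big)
\]
for a large universal $C$. For fixed $s,Y,Y'$, each of the following fails with probability at most $2n^2\exp(-\zeta)$:
\[
 \|E\|\le\gamma,\qquad
 \|E_{[s]}Y\|_F\le\gamma\|Y\|_{2,\infty},\qquad
 |\langle Y',EY\rangle|\le\gamma\sqrt n\,\|Y\|_{2,\infty}\|Y'\|_{2,\infty}.
\]
\end{lemma}

The next lemma contains the only leave-one-out argument in the paper.

\begin{lemma}[Contraction lemma]\label{lem:contract}
Let $K\ge0$, and let $N$ be a norm on $\R^{n\times r}$ with
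\begin{equation}\label{eq:N}
 \max\{\|Y\|_{2,\infty},K\|Y\|_F\}\le N(Y)\le\|Y\|_{2,\infty}+2K\|Y\|_F.
\end{equation}
Let $L$ be a deterministic linear map of norm at most $\beta$ for both $N$ and $\|\cdot\|_F$. Let $\gamma,\nu>0$ with $\rho:=\beta+5\gamma\le1$, and put $\cB=\{Y:\|Y\|_{2,\infty}\le2\nu\}$. Let $\Xi$ be a random map of $\R^{n\times r}$ to itself, with $\Xi(0)=0$, such that:
\begin{enumerate}
\item[(i)] With probability at least $1-\pi$, $\Xi$ is $\gamma$-Lipschitz on $\cB$ for $\|\cdot\|_F$.
\item[(ii)] For each $s$, $\Xi=\Xi_s+\Xi_{-s}$ is a sum of two independent maps, and row $s$ of $\Xi_{-s}$ is identically zero. For each fixed $Y\in\cB$, $\|\Xi_s(Y)\|_F\le\gamma\|Y\|_{2,\infty}$ with probability at least $1-\pi$.
\end{enumerate}
Let $Y^{t+1}=LY^t+\Xi(Y^t)$, where $Y^0$ is deterministic and $N(Y^0)\le\nu$. Then, with probability at least $1-\pi n^2/\gamma$, we have $N(Y^t)\le\nu\rho^t$ for all $t\ge0$.
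\end{lemma}

\begin{corollary}[Powers of the noise]\label{cor:powers}
In the setting of Lemma~\ref{lem:local}, fix $Y$. Except with probability $10n^4\exp(-\zeta)$, we have $\|E^tY\|_{2,\infty}\le(5\gamma)^t\|Y\|_{2,\infty}$ for all $t\ge0$.
\end{corollary}

These three statements are proved in Appendix~\ref{app:lemmas}.

\section{Wedge sampling}\label{sec:wedge}

Let $A\in\R^{n\times m}$ have rank $r$, left singular vectors $U$ and condition number $\kappa=\sigma_1(A)/\sigma_r(A)$. All algorithms below are those of \cite{LMSZ}.

\paragraph{Algorithm 1}
Sample the triples $(i,\ell,j)$ with $1\le i\le j\le n$ and $\ell\in[m]$ independently at rate $p$, observing $A_{i\ell}$ and $A_{j\ell}$ for each sampled triple. Form the symmetric matrix $Z$ with $Z_{ij}=\sum_\ell\omega_{i\ell j}A_{i\ell}A_{j\ell}$ for $i\le j$. Return orthonormal eigenvectors $\hat U\in\R^{n\times r}$ for its $r$ largest eigenvalues, and $Q=\hat U\hat U^\top$.

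\medskip
Let $R$ be the orthogonal polar factor of $\hat U^\top U$. It minimizes $\|\hat UR-U\|_F$ among orthogonal matrices. The following result is \cite[Theorem 7]{LMSZ}; we prove it in Appendix~\ref{app:subspace}.

\begin{theorem}[Subspace recovery]\label{thm:subspace}
Let $A$ be $(\mu_1,\mu_2)$-incoherent and $a\ge2$. Suppose $p\ge C_0a\kappa^4\mu_1\mu_2r^2\log n/(mn)$ for a large universal $C_0$. With probability $1-O(n^{-a})$,
\[
 \|\hat UR-U\|\lesssim\varepsilon,\qquad
 \|\hat UR-U\|_{2,\infty}\lesssim\varepsilon\|U\|_{2,\infty},\qquad
 \varepsilon:=\kappa^2\sqrt{\frac{a\mu_1\mu_2r^2\log n}{pmn}}.
\]
In particular, $\|\hat U\|_{2,\infty}\le2\sqrt{\mu_1r/n}$ and $\|(I-Q)U\|\lesssim\varepsilon$.
\end{theorem}

\section{Spectral method with wedge sampling}\label{sec:spectral}

\paragraph{Algorithm 2}
Run Algorithm 1 on the unfolding $A$ of a symmetric order-$k$ tensor $T$. Draw an independent uniform sample $\Omega$ at rate $q$, and return $\hat T=Q^{\otimes k}(q^{-1}\mathcal P_\Omega T)$.

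\begin{theorem}[Weak recovery]\label{thm:spectral}
Suppose $A$, $a$ and $p$ satisfy the hypotheses of Theorem~\ref{thm:subspace}, with $m=n^{k-1}$. With probability $1-O(n^{-a})$,
\begin{align*}
 \frac{\|\hat T-T\|_F}{\|T\|_F}
 &\lesssim\sqrt k\,\kappa^2\sqrt{\frac{a\mu_1\mu_2r^2\log n}{pn^k}}
 +2^k(\mu_1r)^{k/2}\sqrt{\frac{1-q}{qn^k}}\\
 &\quad+\frac{\|A\|}{\|T\|_F}\,r\sqrt{\mu_1\mu_2}
 \left(\sqrt{\frac{(1-q)a\log n}{qn^k}}+2^k(\mu_1r)^{k/2}\frac{a\log n}{qn^k}\right).
\end{align*}
\end{theorem}

This is the bound of \cite[Theorem 8]{LMSZ}. The proof is in Appendix~\ref{app:spectral}.

\section{Gradient descent with wedge sampling}\label{sec:gd}

Let $T=\sum_{i=1}^r\lambda_iu_i^{\otimes3}$ be $\mu$-CP incoherent. Put $\kcp=\lambda_{\max}/\lambda_{\min}$, $x_i=\lambda_i^{1/3}u_i$ and $X=[x_1,\dots,x_r]$.

\paragraph{Algorithm 3}
Compute $Q$ by Algorithm 1 on the unfolding of $T$. Draw two further independent uniform samples $\Omega_0,\Omega$ at rate $q$, and let $\tilde T=q^{-1}\mathcal P_{\Omega_0}T$.
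\begin{enumerate}
\item Draw $D$ independent vectors $\theta\sim\mathcal N(0,Q)$. For each, let $M(\theta)$ be the symmetric part of the matrix $(\sum_c\tilde T_{abc}\theta_c)_{a,b}$. The \emph{candidate} of this draw is a unit eigenvector for an eigenvalue of $M(\theta)$ of largest modulus. Its \emph{score} is $\sigma_1(M(\theta))-\sigma_2(M(\theta))$.
\item For $i=1,\dots,r$, take the remaining candidate $\hat u_i$ of highest score, and fail if there is none. Choose its sign so that $\hat\lambda_i=\langle\tilde T,\hat u_i^{\otimes3}\rangle\ge0$. Discard all candidates $\hat u$ with $|\langle\hat u,\hat u_i\rangle|\ge1/2$.
\item From $\hat X^0=[\hat\lambda_i^{1/3}\hat u_i]_{i\le r}$, iterate $\hat X^{t+1}=\hat X^t-\eta\nabla F(\hat X^t)$, where
\[
 F(\hat X)=\frac1{6q}\Big\|\mathcal P_\Omega\Big(T-\sum_i\hat x_i^{\otimes3}\Big)\Big\|_F^2,
 \qquad\eta=\frac1{8\lambda_{\max}^{4/3}}.
\]
Return $\hat T^t=\sum_i(\hat x_i^t)^{\otimes3}$.
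\end{enumerate}

\begin{theorem}[Exact recovery]\label{thm:gd}
Choose a sufficiently large universal constant $C_*$, and then sufficiently large $c_0,c_1$. Let $\delta\in(0,1)$, and suppose
\begin{gather*}
 p\ge\frac{c_0\kcp^4\mu^3r^2\log n}{n^3},\qquad
 q\ge\frac{c_1\kcp^5\mu^5r^4\log(2/\delta)\log n}{n^2},\\
 D=\Big\lceil\min\Big\{(r+1)^{C_*\kcp^2},\ C_*^r\max\{1,\kcp/\sqrt r\}^{r-1}\Big\}\log(8r/\delta)\Big\rceil.
\end{gather*}
If $n$ is large enough in terms of $\delta$ alone, then with probability at least $1-\delta$, for all $t\ge0$,
\[
 \|\hat T^t-T\|_F\lesssim\rho^t\|T\|_F,\qquad
 \|\hat T^t-T\|_\infty\lesssim\rho^t\|T\|_\infty,\qquad
 \rho=1-\frac1{16\kcp^{4/3}}.
\]
\end{theorem}

Theorem 9 of \cite{LMSZ} has the same $p$, $D$ and $\eta$, and has $32$ in place of $16$. It assumes $q\ge c_1\kcp^6\mu^5r^4\log^5n/n^2$, which implies our condition once $n\ge3/\delta$. It therefore follows from Theorem~\ref{thm:gd}, which is proved in Appendix~\ref{app:gd}.

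\appendix

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:contract}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We have $|\xi_e|\le1/q$ and $\E\xi_e^2\le1/q$. Normalize $\|Y\|_{2,\infty}=\|Y'\|_{2,\infty}=1$, so that $\|P_eY\|_F,\|P_eY'\|_F\le\sqrt3$. Apply matrix Bernstein to the three sums, viewed as an $nr\times nr$ matrix, a vector and a scalar. All summands have norm at most $3B/q$. The variance parameters are at most $v/q$, $3v/q$ and $9nv/q$ respectively, the first by \eqref{eq:degree} applied to the operators $M_e^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $Y^{s,t}$ be the iteration from $Y^0$ with $\Xi_{-s}$ in place of $\Xi$. It is independent of $\Xi_s$. Put $t_0=\lceil\log n/(8\gamma)\rceil$. Except with probability $(1+nt_0)\pi\le\pi n^2/\gamma$, the event in (i) holds, and the bound in (ii) holds at every $Y^{s,t}\in\cB$ with $t<t_0$. On this event we show by induction that
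\[
 N(Y^t)\le\nu\rho^t,\qquad
 \|Y^t\|_F\le\sqrt n\,\nu(\beta+\gamma)^t,\qquad
 \max_s\|Y^t-Y^{s,t}\|_F\le\nu\rho^t\ \text{ if }t\le t_0.
\]
These hold at time $0$. Assume them at time $t$. Since $Y^t\in\cB$, we have $\|\Xi(Y^t)\|_F\le\gamma\|Y^t\|_F$, which gives the second bound at time $t+1$. If $t<t_0$, then $\|Y^{s,t}\|_{2,\infty}\le2\nu\rho^t$, so
\[
 \|\Xi(Y^t)-\Xi_{-s}(Y^{s,t})\|_F
 \le\|\Xi(Y^t)-\Xi(Y^{s,t})\|_F+\|\Xi_s(Y^{s,t})\|_F\le3\gamma\nu\rho^t.
\]
This gives the third bound at time $t+1$. As row $s$ of $\Xi_{-s}$ vanishes, it also gives $\|\Xi(Y^t)\|_{2,\infty}\le3\gamma\nu\rho^t$. If $t\ge t_0$, this last inequality follows instead from the second bound, because $(\beta+\gamma)^t\le\rho^t(1-4\gamma)^t\le\rho^t/\sqrt n$. In both cases \eqref{eq:N} yields
\[
 N(Y^{t+1})\le\beta N(Y^t)+3\gamma\nu\rho^t+2K\gamma\|Y^t\|_F\le(\beta+5\gamma)\nu\rho^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
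Apply Lemma~\ref{lem:contract} with $L=0$, $K=0$, $\nu=\|Y\|_{2,\infty}$, $\Xi=E/(5\gamma)$ and $\Xi_s=E_{[s]}/(5\gamma)$. By Lemma~\ref{lem:local}, (i) and (ii) hold with constant $1/5$ and $\pi=2n^2\exp(-\zeta)$, so $\rho=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:subspace}}\label{app:subspace}

Scale so that $\|A\|=1$. By incoherence, the rows of $A$ have squared norm at most $\mu_1r/n$, the columns have squared norm at most $\mu_2r/m$, and $\|A\|_\infty^2\le\mu_1\mu_2r^2/(mn)$.

Write $E=Z-AA^\top=\sum_e\xi_eM_e$. For $e=(i,\ell,j)$, the matrix $M_e$ has the entry $A_{i\ell}A_{j\ell}$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Acting on $\R^{n\times r}$ by left multiplication, it is local on the rows $i,j$ and has norm $|A_{i\ell}A_{j\ell}|$. Since $\sum_{e\ni s}\|M_e\|^2=\sum_\ell A_{s\ell}^2\sum_jA_{j\ell}^2$, we may take $B=v=\mu_1\mu_2r^2/(mn)$. Lemma~\ref{lem:local} and Corollary~\ref{cor:powers}, at rate $p$ and with $\zeta=(a+4)\log n$, give $\gamma\lesssim\varepsilon/\kappa^2$ such that, with probability $1-O(n^{-a})$,
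\[
 \|E\|\le\gamma,\qquad\|E^tU\|_{2,\infty}\le(5\gamma)^t\|U\|_{2,\infty}\quad(t\ge0).
\]
Note that $\varepsilon\le C_0^{-1/2}$ is small.

Let $Z\hat U=\hat U\hat\Lambda$. By Weyl's inequality, $\|\hat\Lambda^{-1}\|\le2\kappa^2$. With $S=\Sigma^2U^\top\hat U\hat\Lambda^{-1}$, the eigenvector equation reads $\hat U=US+E\hat U\hat\Lambda^{-1}$. Hence $\|\hat U-US\|\lesssim\varepsilon$, and the singular values of $S$ are $1+O(\varepsilon)$. Iterating the equation gives
\[
 \hat U-US=\sum_{t\ge1}E^tUS\hat\Lambda^{-t},
 \qquad\text{so}\qquad\|\hat U-US\|_{2,\infty}\lesssim\varepsilon\|U\|_{2,\infty}.
\]
The matrix $U^\top\hat U$ is within $O(\varepsilon)$ of $S$. Its singular values are therefore $1+O(\varepsilon)$, so it is also within $O(\varepsilon)$ of its polar factor $R^\top$. Thus $\|SR-I\|\lesssim\varepsilon$, and both bounds follow from
\[
 \hat UR-U=(\hat U-US)R+U(SR-I).
\]
The final claims follow from the triangle inequality and $(I-Q)\hat U=0$.\qed

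\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Condition on the event of Theorem~\ref{thm:subspace}, and let $\Pi=Q^{\otimes k}$. The projections that apply $Q$ in a single mode commute, so $I-\Pi$ is dominated by the sum of their complements. By the symmetry of $T$,
\[
 \|T-\Pi T\|_F^2\le k\|(I-Q)A\|_F^2\le k\|(I-Q)U\|^2\|T\|_F^2\lesssim k\varepsilon^2\|T\|_F^2.
\]
This gives the first term. Next, $\hat T-\Pi T=\sum_{e\in[n]^k}\xi_eT_e\Pi\mathbf 1_e$, where $\mathbf 1_e$ is a coordinate tensor. We have $\E\xi_e^2=(1-q)/q$ and $\|\Pi\mathbf 1_e\|_F\le b:=2^k(\mu_1r/n)^{k/2}$. Hence Talagrand's inequality applies with
\[
 \E\|\hat T-\Pi T\|_F\le b\sqrt{\frac{1-q}q}\,\|T\|_F,\qquad
 \sigma^2=\frac{1-q}q\|T\|_\infty^2,\qquad B=\frac{b\|T\|_\infty}q.
\]
Taking $\zeta=a\log n$ and using $\|T\|_\infty\le r\sqrt{\mu_1\mu_2/n^k}\,\|A\|$ gives the other three terms.\qed

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

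Multiplying $T$ by $\lambda>0$ multiplies every iterate by $\lambda^{1/3}$, so we assume $\lambda_{\max}=1$. Write
\[
 \kappa=\kcp,\qquad K=\sqrt{\mu/n},\qquad
 \epsilon=\kappa\mu r\sqrt{\frac{\log(2\kappa/\delta)\log n}{qn^2}}.
\]
Note that $\mu\ge1$ and $\log(2\kappa/\delta)\lesssim\kappa^{1/3}\log(2/\delta)$. The hypothesis on $q$, together with $q\le1$, gives
\begin{equation}\label{eq:eps}
 \frac{\kappa\mu r\sqrt{\log n}}n\lesssim\epsilon\lesssim\frac{c_1^{-1/2}}{\kappa^{4/3}\mu^{3/2}r},
 \qquad\kappa\mu r\le\sqrt n.
\end{equation}
Implied constants may depend on $C_*$, but not on $c_0$ or $c_1$.

\subsection{Subspace estimation}

The unfolding of $T$ is $A=V\diag(\lambda_i)V'^\top$, where $V=[u_i]_{i\le r}$ and $V'=[u_i\otimes u_i]_{i\le r}$. By Gershgorin's theorem, the Gram matrices of $V$ and $V'$ are within $r\mu/n\le1/2$ of the identity. The rows of $V$ and $V'$ have squared norms at most $rK^2$ and $rK^4$. So $A$ has rank $r$, norm at least $1/2$ and condition number at most $3\kappa$, and it is $(2\mu,2\mu^2)$-incoherent.

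Apply Theorem~\ref{thm:subspace} with $a=2$. For large $c_0$ it gives $\|(I-Q)U\|^2\le1/2$. Since $U$ and $V$ have the same column space, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:Q}
 \|\hat U\|_{2,\infty}\le3K\sqrt r,\qquad V^\top QV\succeq\tfrac12V^\top V\succeq\tfrac14I.
\end{equation}
We condition on a wedge sample with these properties.

\subsection{Factor extraction}

For $x\in\R^n$ put $\|x\|_*=\|x\|_2+\|x\|_\infty/K$.

\begin{proposition}\label{prop:init}
Let $n\ge1/\delta$. With probability at least $1-\delta/4-O(1/n)$, after a permutation of the columns of $\hat X^0$, we have $\|\hat x_i^0-x_i\|_*\lesssim\epsilon$ for all $i$.
\end{proposition}

\begin{proof}
For a draw $\theta$, put $z_j=\lambda_j\langle u_j,\theta\rangle$ and $z_*=\max_j|z_j|$. Then
\[
 M(\theta)=V\diag(z)V^\top+E(\theta),
\]
where $E(\theta)$ is the symmetrized contraction of $W=\tilde T-T=(\xi_eT_e)_e$ with $\theta$. Call $|z_i|-\max_{j\ne i}|z_j|$ the \emph{lead} of factor $i$, an empty maximum being zero. Let $g=\min\{1,\sqrt r/\kappa\}$.

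\paragraph{Step 1. The Gaussian draws.}
The Gaussian vector $y=V^\top\theta$ has variances at most $1$. By \eqref{eq:Q}, each coordinate has conditional variance at least $1/4$ given the others. Let $\chi$ be a standard Gaussian. \v Sid\'ak's inequality and conditioning on $(y_j)_{j\ne i}$ give
\[
 \Prob\Big\{\max_{j\ne i}|y_j|\le\tau,\ |y_i|\ge3\kappa\tau\Big\}
 \ge\Prob\{|\chi|\le\tau\}^{r-1}\,\Prob\{\chi\ge6\kappa\tau\}
 \gtrsim\Prob\{|\chi|\le\tau\}^{r-1}\exp(-36\kappa^2\tau^2).
\]
On this event, factor $i$ has lead at least $2\tau$. For $\tau=g$ the probability is at least $C_*^{-r}g^{r-1}$. For $\tau=\sqrt{2\log(4r)}\ge g$ it is at least $(r+1)^{-C_*\kappa^2}$. By the choice of $D$, except with probability $\delta/8$, every factor has lead at least $2g$ in some draw.

The definition of $D$ also gives $\log D\lesssim r\log(2\kappa/\delta)$ and $\log D\lesssim\min\{\kappa^2,r\}\log n=\kappa^2g^2\log n$. Set $\zeta=\log(Dn^7)$, so that $\zeta\lesssim\kappa^2g^2\log n$. Each $\theta$ is a standard Gaussian vector in an $r$-dimensional space. Hence, except with probability $\delta/8+O(1/n)$, all draws satisfy $z_*\le\sqrt{2\zeta}$ and
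\begin{equation}\label{eq:theta}
 \|\theta\|_2\le\sqrt r+\sqrt{2\log(8D/\delta)}\lesssim\sqrt{r\log(2\kappa/\delta)},
 \qquad\|\theta\|_\infty\le3K\sqrt r\,\|\theta\|_2.
\end{equation}
The last inequality comes from \eqref{eq:Q}. We condition on draws with all these properties. The vectors $\theta=u_i$ also satisfy \eqref{eq:theta}.

\paragraph{Step 2. The noise.}
We have $E(\theta)=\sum_e\xi_eM_e$, where for $e=(a,b,c)$ the matrix $M_e$ is local on the rows $a,b$ of $\R^{n\times1}$ and has norm at most $|T_{abc}\theta_c|$. Moreover,
\[
 \|T\|_\infty\le rK^3,\qquad\sum_bT_{abc}^2\le\|V\|^2\sum_iu_i(a)^2u_i(c)^2\le2rK^4.
\]
So Lemma~\ref{lem:local} applies with $v=4rK^4\|\theta\|_2^2$ and $B=3r^{3/2}K^4\|\theta\|_2$. By \eqref{eq:theta}, $\sqrt{v\zeta/q}\lesssim g\epsilon$ and $B\zeta/q\lesssim(g\epsilon)^2$. Let $\gamma=Cg\epsilon$ with $C$ large. By Lemma~\ref{lem:local}, Corollary~\ref{cor:powers} and a union bound, with probability $1-O(1/n)$,
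\begin{equation}\label{eq:noise}
 \|E\|\le\gamma,\qquad\|E^tu_j\|_*\le2\gamma^t,\qquad
 |u_j^\top Eu_l|\le\frac{\gamma\mu}{\sqrt n}\le\frac\gamma{\kappa r}
 \qquad(t\ge0,\ j,l\le r).
\end{equation}
Here $E$ ranges over the $D$ matrices $E(\theta)$ and over the symmetrized contractions of $W$ with any $u_i$ in any mode. The three modes have the same law because $T$ is symmetric. By \eqref{eq:eps}, choosing $C$ and then $c_1$ large also ensures
\begin{equation}\label{eq:small}
 z_*r\mu/n\le\gamma\le g/16\qquad\text{for every draw}.
\end{equation}

The polar factor $\bar V$ of $V$ has orthonormal columns and satisfies $\|V-\bar V\|\le r\mu/n$. Hence $\|M(\theta)-\bar V\diag(z)\bar V^\top\|\le4\gamma$. By Weyl's inequality, $\sigma_1(M(\theta))\ge z_*-g/4$, and the score of each draw is within $g/2$ of its largest lead.

\paragraph{Step 3. The directions.}
Suppose factor $i$ has lead at least $g$ in a draw. Let $\hat u$ be the candidate, $\hat z$ its eigenvalue and $E=E(\theta)$. Then $|\hat z|\ge z_*/2\ge g/2$, and $|\hat z-z_j|\ge g/2$ for $j\ne i$. The eigenvector equation gives
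\begin{equation}\label{eq:neumann}
 \hat u=SV\alpha,\qquad S=\sum_{t\ge0}(E/\hat z)^t,\qquad
 \alpha_j=z_j\langle u_j,\hat u\rangle/\hat z.
\end{equation}
Separate the terms $t=0$, $t=1$ and $t\ge2$. By \eqref{eq:noise}, \eqref{eq:small} and $\gamma/z_*\lesssim\epsilon\le1/r$,
\[
 \|V^\top SV-I\|_\infty\lesssim\frac\mu n+\frac\gamma{rz_*}+\frac{\gamma^2}{z_*^2}\lesssim\frac\gamma{rz_*}.
\]
Since $\hat z\alpha_j=z_j(V^\top SV\alpha)_j$, it follows that $|\hat z-z_j||\alpha_j|\lesssim\gamma\|\alpha\|_1/r$. Summing over $j\ne i$ gives $\sum_{j\ne i}|\alpha_j|\lesssim\epsilon\|\alpha\|_1$. As $|\alpha_i|\le2$ and $\epsilon$ is small, this sum is $O(\epsilon)$. Now \eqref{eq:noise} and \eqref{eq:neumann} give $\|\hat u-\alpha_iu_i\|_*\lesssim\epsilon$. Both $\hat u$ and $u_i$ are unit vectors, so $|\alpha_i|=1+O(\epsilon)$. After a change of sign if necessary,
\begin{equation}\label{eq:direction}
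 \|\hat u-u_i\|_*\lesssim\epsilon.
\end{equation}

\paragraph{Step 4. The weights.}
Let $\hat u$ be a unit vector satisfying \eqref{eq:direction}, and put $d=\hat u-u_i$. Let $E_1,E_2,E_3$ be the symmetrized contractions of $W$ with $u_i$ in the three modes. Then
\[
 \langle\tilde T,\hat u^{\otimes3}\rangle
 =\sum_j\lambda_j\langle u_j,\hat u\rangle^3+u_i^\top E_3u_i
 +d^\top(E_1+E_2+E_3)\hat u+\langle W,d^{\otimes3}\rangle.
\]
The first term is $\lambda_i(1+O(\epsilon))+O(r\epsilon^3)$, since $\mu/n\lesssim\epsilon$. By \eqref{eq:noise}, the next two are $O(\epsilon/\kappa)$ and $O(\epsilon^2)$. By Chebyshev's inequality, $|\Omega_0|\le2qn^3$ with probability $1-O(1/n)$. Then $\sum_e|\xi_e|\le3n^3$, and the last term has modulus at most $3n^3\|T\|_\infty\|d\|_\infty^3\lesssim\mu^3r\epsilon^3$. By \eqref{eq:eps} and $\lambda_i\ge1/\kappa$,
\begin{equation}\label{eq:weight}
 \langle\tilde T,\hat u^{\otimes3}\rangle=\lambda_i(1+O(\epsilon))>0.
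\end{equation}

\paragraph{Step 5. The selection.}
Call a candidate \emph{good} if its score is at least $3g/2$. By Steps 2 and 3, every good candidate satisfies \eqref{eq:direction} for some $i$, up to sign. By Step 1, every factor has a good candidate. Two good candidates have absolute inner product $1-O(\epsilon)$ if they belong to the same factor, and $O(\epsilon)$ otherwise. So each round selects a good candidate and discards, among the good ones, exactly those of the same factor. Every factor is therefore selected once. By \eqref{eq:weight}, the sign rule picks the sign in \eqref{eq:direction}. These two estimates give $\|\hat\lambda_i^{1/3}\hat u_i-x_i\|_*\lesssim\epsilon$.
\end{proof}

\subsection{Gradient descent}

\begin{proposition}\label{prop:gd}
There are universal constants $c_2,C_2>0$ with the following property. Put $h=\kappa^{-4/3}$ and $\nu=c_2h/(\mu\sqrt{rn})$. Suppose that $q\ge C_2\kappa^{8/3}\mu^3r^2\log n/n^2$, and that $\hat X^0=X+Y^0$ is deterministic with $\|Y^0\|_{2,\infty}+2K\|Y^0\|_F\le\nu$. Then, with probability $1-O(1/n)$,
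\[
 \|\hat T^t-T\|_\infty\lesssim n^{-3/2}(1-h/16)^t\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
We choose $c_2$ small and then $C_2$ large; implied constants depend on neither. Assign to $e=(a,b,c)$ the rows $a,b,c$, and define
\[
 \phi_e(Y)=\sum_i(X+Y)_{ai}(X+Y)_{bi}(X+Y)_{ci}-T_e,\qquad J_e=\nabla\phi_e(0).
\]
Then $F(X+Y)=\frac16\sum_e\omega_e\phi_e(Y)^2$. Write $\frac13\phi_e(Y)\nabla\phi_e(Y)=M_eY+\psi_e(Y)$, with linear part $M_eY=\frac13\langle J_e,Y\rangle J_e$. If $Y$ has columns $y_j$, then column $i$ of $\sum_eM_eY$ is
\begin{equation}\label{eq:hessian}
 \sum_j\big(\langle x_i,x_j\rangle^2y_j+2\langle x_i,x_j\rangle\langle x_i,y_j\rangle x_j\big).
\end{equation}
Let $HY$ collect the terms with $j=i$, and $H'Y$ the others. The error $Y^t=\hat X^t-X$ obeys $Y^{t+1}=LY^t+\Xi(Y^t)$, where
\[
 L=I-\frac H8,\qquad\Xi=-\frac18\Big(H'+\sum_e\xi_eM_e+\sum_e\omega_e\psi_e\Big).
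\]
We check the hypotheses of Lemma~\ref{lem:contract}.

\paragraph{The main linear part.}
Let $Y^\perp$ have columns $y_i-\langle u_i,y_i\rangle u_i$, and put
\[
 N(Y)=\|Y^\perp\|_{2,\infty}+K\|Y\|_F.
\]
Since $\|Y-Y^\perp\|_{2,\infty}\le K\|Y\|_F$, this norm satisfies \eqref{eq:N}. In column $i$, the map $L$ multiplies the component along $u_i$ by $1-3\lambda_i^{4/3}/8$ and the orthogonal component by $1-\lambda_i^{4/3}/8$. So $L$ has norm at most $\beta=1-h/8$ for both $N$ and $\|\cdot\|_F$.

\paragraph{The cross terms.}
By \eqref{eq:hessian} and incoherence, entry $(s,i)$ of $H'Y$ has modulus at most $(\mu/n)\sum_j(|Y_{sj}|+2K\|y_j\|_2)$. So row $s$ has norm at most $(r\mu/n)(\|Y_s\|_2+2K\|Y\|_F)$. Thus $H'$ has norm at most $3r\mu^{3/2}/n$ for both $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. This is at most $c_2h$, by the hypothesis on $q$ and $q\le1$.

\paragraph{The linear noise.}
Write $\circ$ for the entrywise product. We have $\|J_e\|_F\le\|X_a\circ X_b\|_2+\|X_a\circ X_c\|_2+\|X_b\circ X_c\|_2$, and each term is at most $K^2\sqrt r$. Also $\sum_{b,c}\|X_b\circ X_c\|_2^2\le r$ and $\sum_{b,c}\|X_s\circ X_c\|_2^2\le\mu r$. Therefore the weights $w_e=\|J_e\|_F+\sqrt{\mu r}/n$ satisfy
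\begin{equation}\label{eq:w}
 w_e\le4\mu\sqrt r/n,\qquad\sum_{e\ni s}w_e^2\lesssim\mu r.
\end{equation}
Since $\|M_e\|\le w_e^2$, Lemma~\ref{lem:local} applies with $B\lesssim\mu^2r/n^2$, $v\lesssim\mu^3r^2/n^2$ and $\zeta=6\log n$. For large $C_2$ its bounds hold with constant $c_2h$. The same parameters serve for the diagonal operators $w_e^2P_e$. Together with \eqref{eq:w}, this gives, except with probability $2n^{-4}$,
\begin{equation}\label{eq:wdeg}
 \max_s\sum_{e\ni s}\omega_ew_e^2\lesssim\mu r.
\end{equation}

\paragraph{The nonlinear remainder.}
On the convex set $\cB=\{\|Y\|_{2,\infty}\le2\nu\}$, the entries of $X+Y$ have modulus at most $3K$, so $\|\nabla^2\phi_e\|\lesssim K$. By the definitions, $K\nu\le c_2hw_e/(\mu r)$. As $\phi_e$ depends on at most three rows, for $Y\in\cB$ we get in turn
\begin{equation}\label{eq:phi}
 \|\nabla\phi_e(Y)-J_e\|_F\lesssim K\nu,\qquad
 \|\nabla\phi_e(Y)\|_F\lesssim w_e,\qquad
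 |\phi_e(Y)|\lesssim w_e\|Y\|_{2,\infty}.
\end{equation}
The derivative of $\psi_e$ is the local operator $\psi_e'=\frac13(\nabla\phi_e\otimes\nabla\phi_e-J_e\otimes J_e+\phi_e\nabla^2\phi_e)$. On $\cB$ it satisfies
\[
 \|\psi_e'(Y)\|\lesssim w_eK\nu\le c_2h\,\frac{w_e^2}{\mu r}.
\]
Combine this with the degree bound \eqref{eq:degree} and $\psi_e(0)=0$. On the event \eqref{eq:wdeg}, for all $Y\in\cB$ and all $s$,
\[
 \Big\|\sum_e\omega_e\psi_e'(Y)\Big\|\lesssim c_2h,\qquad
 \sum_{e\ni s}\omega_e\|\psi_e(Y)\|_F\lesssim c_2h\|Y\|_{2,\infty}.
\]

\paragraph{Conclusion.}
Let $P_s$ be the projection onto row $s$, and set
\[
 \Xi_s=-\frac18\Big(P_sH'+\sum_{e\ni s}\xi_eM_e+\sum_{e\ni s}\omega_e\psi_e\Big).
\]
Then $\Xi-\Xi_s$ vanishes in row $s$ and depends only on the observations with $e\not\ni s$. For small $c_2$, the three preceding paragraphs give (i) and (ii) with $\gamma=h/80$ and $\pi=4n^{-4}$. Lemma~\ref{lem:contract} yields $\|Y^t\|_{2,\infty}\le\nu(1-h/16)^t$ for all $t$. The failure probability is $O(1/n)$ because $1/h\le n$. Finally, \eqref{eq:w} and \eqref{eq:phi} give
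\[
 \|\hat T^t-T\|_\infty=\max_e|\phi_e(Y^t)|\lesssim\frac{\mu\sqrt r}n\,\nu(1-h/16)^t\le n^{-3/2}(1-h/16)^t.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Permuting the columns of $\hat X^0$ does not change $\hat T^t$. On the event of Proposition~\ref{prop:init}, the matrix $Y^0=\hat X^0-X$ satisfies, by \eqref{eq:eps},
\[
 \|Y^0\|_{2,\infty}+2K\|Y^0\|_F\lesssim K\sqrt r\,\epsilon\lesssim\frac{c_1^{-1/2}}{\kappa^{4/3}\mu\sqrt{rn}}.
\]
For large $c_1$ the left side is at most $\nu$, and $q$ meets the hypothesis of Proposition~\ref{prop:gd}. Since $\Omega$ is independent of $\hat X^0$, that proposition applies conditionally on $\hat X^0$. The total failure probability is $\delta/4+O(1/n)$, which is at most $\delta$ for large $n$. As $\|T\|_F\ge\|A\|\ge1/2$, we obtain for all $t\ge0$
\[
 n^{-3/2}\|\hat T^t-T\|_F\le\|\hat T^t-T\|_\infty\lesssim\rho^tn^{-3/2}\|T\|_F\le\rho^t\|T\|_\infty.
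\]
This chain contains both assertions of Theorem~\ref{thm:gd}.\qed

\end{document}
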